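# The Price of Polynomial Time in Multinomial Convex Hull Feasibility Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before assembling a representative data set, a curator must decide whether some mixture of the available sources has the desired group proportions. With three or more groups, the natural check for when to stop sampling is non-convex. We ask how many extra samples it costs to insist on polynomial running time. For multinomial sources over $d$ groups, at high confidence and near the boundary of feasibility, the answer is essentially a factor of $d$. We give a polynomial-time policy within a factor $\tilde O(d)$ of the instance-optimal sample size, and show that no polynomial-time policy achieves $d^{1-\eta}$ for any fixed $\eta>0$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The upper bound rests on a new plank theorem, proved with a diffusion that speeds up near the hyperplanes it must avoid.

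## 1 Introduction

One remedy for the under-representation of a group in training data is to collect more data. A curator can often choose where to collect, but cannot choose the group of the person who responds. Niss, Sun and Tewari (2022) formalized the resulting question as *convex hull feasibility sampling*: draw adaptively from sources with unknown group proportions, and decide whether some mixture of them meets a target.

Consider a health survey that recruits through several clinics and must be balanced on age, sex and region jointly. Crossing three attributes already creates dozens of groups. To declare the target feasible, the curator must rule out every hyperplane that might separate it from the sources. Niss, Sun and Tewari observed that this check is non-convex once there are three groups, and used a grid of directions. A fine grid has size exponential in the number of groups.

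The difficulty of one check says little about the sampling problem, since a policy may use an easier check and pay for it with more data. This paper asks for the exchange rate: *how many more samples does a polynomial-time policy need than an unrestricted one?*

**Contributions.** We determine the exponent of this price. Let $T^*$ be the characteristic time of an instance with $k$ sources and smallest probability $p_{\min}$, and let $\bar T=T^*+k/p_{\min}$. As the error probability $\delta$ tends to zero, an unrestricted policy needs only $O(\bar T\log(1/\delta))$ samples. We prove that polynomial-time policies lose a factor $d^{1-\eta}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, whatever their stopping rule. We then give a polynomial-time policy that loses only $O(d\log^3\bar T)$, on both feasible and infeasible instances.

### 1.1 Related Work

#### 1.1.1 Fair Sampling

Nargesian, Asudeh and Jagadish (2021) study how to collect prescribed group counts from several sources. Niss, Sun and Tewari (2022) bound the cost of testing feasibility for two groups and treat three groups by simulation. Qiao and Tewari (2023) give an asymptotically optimal policy in one dimension. Their extension to higher dimensions assumes an oracle for the optimal sampling proportions. We quantify the loss that is unavoidable without such an oracle.

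#### 1.1.2 Bandit Pure Exploration

Our benchmark is the characteristic time of Garivier and Kaufmann (2016). Gangrade et al. (2024) test feasibility of linear programs from bandit feedback. For combinatorial semi-bandits, Tzeng et al. (2023) attain the characteristic time in polynomial time. Multinomial feasibility behaves differently.

#### 1.1.3 Robust Feasibility and Planks

Deciding whether a ball lies in the convex hull of given points is hard (Freund and Orlin, 1985), and Brieden et al. (2001) approximate such radii. Those problems involve a single norm, whereas each multinomial source has its own noise geometry. The closest analogue is the componentwise distance of a square matrix to singularity. It is NP-hard to compute (Poljak and Rohn, 1993) and can be estimated within a factor linear in the dimension (Rump, 1999). Our systems are rectangular and one-sided, and their weights must also be optimized.

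Our main tool is related to the plank theorems of Bang (1951) and Ball (1991). For Gram matrices it gives, up to a constant, the strong polarization inequality conjectured by Ball and Frenkel. We recall a 2026 announcement of the sharp form of that inequality by Martínez and Ortega-Moreno, which is not used here. Our application needs non-symmetric matrices and tail bounds.

Three further ideas are borrowed. State-dependent random walks come from discrepancy theory (Bansal, 2010). Our ellipsoids are dual to affine decision rules (Ben-Tal et al., 2004). The infeasible case uses the potential function of online covering (Buchbinder and Naor, 2009).

## 2 General Problem Definition

There are $k$ sources, or *actions*, and $d\ge2$ groups. An *instance* is a tuple $p=(p_1,\dots,p_k)$ of unknown probability vectors in $\mathbb R^d$ with positive entries. Playing action $i$ returns an independent group label drawn from $p_i$.

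We are given a rational target distribution $x$ with positive entries and a rational relaxation $\epsilon\in[0,1]$. Let $x_\epsilon$ be the set of probability vectors $z$ with $\|z-x\|_\infty\le\epsilon$. We write $|\nu|$ for the sum of the entries of a nonnegative vector, and $C$ for absolute constants.

### 2.1 Feasibility and Infeasibility

**Definition 2.1 (Feasible Case).** An instance is *feasible* if $\operatorname{conv}(p_1,\dots,p_k)$ meets $x_\epsilon$, and *infeasible* otherwise. The set $\operatorname{Alt}(p)$ consists of the instances whose answer differs from that of $p$.

Let $A$ be the $d\times 2d$ matrix with columns $\pm(e_j-x_j\mathbf 1)+\epsilon\mathbf 1$. A probability vector $z$ lies in $x_\epsilon$ exactly when $A^Tz\ge0$.

A *direction* is a nonzero vector $u=A\lambda$ with $\lambda\ge0$. By the minimax theorem, $p$ is infeasible exactly when some direction has $\langle p_i,u\rangle<0$ for all $i$. When $\epsilon=0$, the directions are the nonzero vectors orthogonal to $x$.

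### 2.2 Sampling Policy

A policy chooses actions adaptively, stops after $\tau$ samples, and answers. Define

$$
T^*=\inf\Big\{|\nu|:\ \nu\ge0,\ \sum_i\nu_i\,\mathrm{KL}(p_i,q_i)\ge1\ \text{ for all }q\in\operatorname{Alt}(p)\Big\}.
$$

**Definition 2.2 (Sound Policy).** A policy taking $\delta$ as input is *sound* if, for every $\delta\in(0,1)$, it answers wrongly with probability at most $\delta$, and $E[\tau]<\infty$ whenever $T^*<\infty$.

**Definition 2.3 (Polynomial-Time Policy).** A possibly randomized policy is *polynomial-time* if its total work, when it has drawn $n$ samples, is polynomial in $n,k,d$ and the encoding length of $x,\epsilon,\delta$.

Every sound policy has $E[\tau]\ge T^*\log(1/(2.4\delta))$ (Garivier and Kaufmann, 2016). Put

$$
p_{\min}=\min_{i,j}p_{ij},\qquad s=k/p_{\min}\ge kd,\qquad \bar T=T^*+s.
$$

For fixed sources, $T^*$ diverges as the target approaches the boundary of feasibility, while $s$ stays fixed.

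## 3 Multinomial Feasibility Sampling

### 3.1 Sample Complexity Lower Bounds

**Theorem 1 (Polynomial-time lower bound).** Fix $\eta\in(0,1)$ and $c\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no sound polynomial-time policy satisfies

$$
E[\tau]\le c\,d^{1-\eta}(\log\bar T)^c\,\bar T\log(1/\delta)+\bar T^{\,c}
$$

for all $\delta$ and all feasible instances with $\epsilon=0$ and $T^*<\infty$.

The hard instances have one majority group and many rare groups. A direction encodes a fractional truth assignment. For each point of a fine grid of fractional values, one source has very low variance along directions that take a value near that point. Such directions are cheap to rule out. Only directions encoding satisfying assignments are expensive, so a policy that stops early has shown that none exists.

### 3.2 Sampling Policies

**Notation:** Let

$$
H^2(p_i,q_i)=\sum_j(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2,\qquad \chi^2(p_i,q_i)=\sum_j\frac{(p_{ij}-q_{ij})^2}{p_{ij}}.
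$$

For $\nu\ge0$, the quantity $H_\nu(p,q)=\big(\sum_i\nu_iH^2(p_i,q_i)\big)^{1/2}$ satisfies the triangle inequality. For a nonzero vector $u$, put

$$
\|u\|_i^2=\sum_jp_{ij}u_j^2,\qquad h_i(u)=\langle p_i,u\rangle_+/\|u\|_i .
$$

Thus $h_i(u)$ is the signal-to-noise ratio with which action $i$ refutes direction $u$.

**Definition 3.1 (Protecting Allocation).** A vector $\nu\ge0$ *protects* $p$ if $H_\nu(p,q)\ge1$ for all $q\in\operatorname{Alt}(p)$. Let $T=T(p)$ be the least mass $|\nu|$ of a protecting vector.

#### 3.2.1 Estimate and Verify

The policy computes an allocation that protects a pilot estimate, then checks that estimate on fresh data.

> **Algorithm 1 (Estimate and Verify).** For $n=1,2,\dots$, put $\ell_n=2kd+5n$.
>
> 1. Draw $16\cdot2^n\ell_n$ fresh samples from each action, giving empirical distributions $p'$. If $p'$ has a zero entry, go to the next phase.
> 2. Decide by linear programming whether $p'$ is feasible. Run Algorithm 2 on $p'$ if it is, and Algorithm 3 otherwise, obtaining $\nu$. Abandon the phase if $k/p'_{\min}>2^n$, or as soon as the mass of the prospective output exceeds $2^n$.
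> 3. Draw $\lceil16(\ell_n+2\lceil\log_2(1/\delta)\rceil)\nu_i\rceil$ fresh samples from each action $i$, giving $\hat p$.
>
> **Stopping Rule:** If $H_\nu(\hat p,p')\le2/3$, stop and give the answer of $p'$.

#### 3.2.2 Ellipsoid Ascent

For a feasible instance, we search over ellipsoids of directions. Let $\mathcal C$ be the convex cone of pairs $(b,y)\in\mathbb R_+^d\times\mathbb R_+^k$ that have witnesses $\lambda^0,\dots,\lambda^d\in\mathbb R^{2d}$ with two properties:

- $(A\lambda^j)_j=b_j$ for $j=1,\dots,d$.
- Every $\lambda=\lambda^0+\sum_{j\ge1}t_j\lambda^j$ with $\|t\|_2\le1$ satisfies

$$
\lambda\ge0,\qquad \langle p_i,A\lambda\rangle\le y_i\quad\text{for all }i.\tag{3.1}
$$

The second property amounts to $k+2d$ second-order cone constraints. The cone is closed under increasing $y$ and decreasing $b$. Define

$$
\tilde b=b+p_{\min}|b|\mathbf 1,\qquad
\kappa=\frac1{\lceil\log_2(2/p_{\min})\rceil},\qquad
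N_i(b)=\|\tilde b\|_i^{1-\kappa}\Big(\prod_j\tilde b_j\Big)^{\kappa/d}.
$$

Here $\kappa\le1/2$. The entries of $\tilde b$ lie in $[p_{\min}|b|,\,2|b|]$, and $p_{\min}|b|\le\langle p_i,b\rangle\le\|b\|_i$. Hence

$$
\tfrac12\|\tilde b\|_i\le N_i(b)\le2\|\tilde b\|_i\le4\|b\|_i.\tag{3.2}
$$

A *state* is a pair $(b,\rho)$ with $b>0$, $|b|=1$, $\rho>0$ and $(b,y)\in\mathcal C$, where $y_i=N_i(b)/\rho$. At a state, define a stochastic matrix and linear payoffs by

$$
\Pi_{ij}=(1-\kappa)\frac{p_{ij}\tilde b_j^2}{\|\tilde b\|_i^2}+\frac\kappa d,\qquad
g_i(b',y')=\sum_j\Pi_{ij}\frac{\tilde b'_j}{\tilde b_j}-\frac{y'_i}{y_i}.
$$

Let $\mathcal C_0\subset\mathcal C$ consist of the pairs with entries at most $2$ that have witnesses with entries in $[-\Lambda,\Lambda]$. Here $\Lambda=2/\epsilon$ if $\epsilon>0$, and $\Lambda=2$ otherwise. Put $\xi=\kappa/(8d)$ and $R=4/p_{\min}$.

> **Algorithm 2 (Ellipsoid Ascent).** Start with $b_j\propto1-x_j+\epsilon$ and $\rho=p_{\min}/6$. Repeatedly find one of the following.
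>
> 1. A pair $(b',y')\in\mathcal C_0$ with $\min_ig_i(b',y')\ge\xi$. Replace $b$ by $b+\xi R^{-2}b'$, renormalize, and multiply $\rho$ by $1+\xi^2/(4R^2)$.
> 2. A probability vector $W$ with $\sum_iW_ig_i\le2\xi$ throughout $\mathcal C_0$. Return $\nu_i=768\,d\rho^2W_i/\kappa+16/p_{\min}$.

One of the two exists by the minimax theorem.

#### 3.2.3 Covering

For an infeasible instance, we shrink confidence regions until their convex hull misses the target.

> **Algorithm 3 (Covering).** Start with $m_i=\lceil4/p_{\min}\rceil$. Let $R_i$ be the set of probability vectors $q_i$ with $\chi^2(p_i,q_i)\le1/m_i$. Repeatedly do one of the following.
>
> 1. Find $S\subseteq[k]$ with $|S|\le d$, and probability vectors $q_i$ with $\chi^2(p_i,q_i)\le2/m_i$, such that $\operatorname{conv}(q_i:i\in S)$ meets $x_\epsilon$. Add $\min_{i\in S}m_i$ to every $m_i$ with $i\in S$.
> 2. Certify that $\operatorname{conv}\bigcup_iR_i$ misses $x_\epsilon$. Return $\nu_i=6m_i+16/p_{\min}$.

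### 3.3 Sample Complexity Upper Bounds

**Theorem 2 (Estimate and Verify complexity).** Algorithm 1 is sound and polynomial-time. On every instance with $T^*<\infty$,

$$
E[\tau]\le C\,d(\log\bar T)^3\;\bar T\,\big(\log(1/\delta)+k^2d+k\log\bar T\big).
$$

If step 2 instead uses a protecting allocation of least mass, at unrestricted computational cost, the factor $d(\log\bar T)^3$ can be removed.

Algorithm 2 finds only an approximate local optimum of a non-convex problem. Two facts make this sufficient. First, any direction can be added to the current ellipsoid as a small perturbation, so local optimality gives an inequality for all directions. Second, every state yields a lower bound on $\bar T$.

To obtain that lower bound, we need directions whose coordinates are rarely much smaller than the $b_j$, since small coordinates can make a source's variance small. The next theorem supplies them.

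**Theorem 3 (Avoiding planks).** Let $V$ be any real $d\times d$ matrix with unit diagonal, and let $a\in\mathbb R^d$. There is a random vector $t\in\mathbb R^d$ such that

$$
E\big[(a+Vt)_j^{-2}\big]\le11\qquad\text{and}\qquad P(\langle\theta,t\rangle>r)\le4e^{-r/8}
$$

for every $j$, every unit vector $\theta$ and every $r>0$.

The constants do not depend on $d$ or on the off-diagonal entries of $V$. All proofs are in Appendix A.

## 4 Summary and Discussion

The non-convexity of the multinomial feasibility check has a statistical cost that no change of stopping rule removes. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the optimal exponent of $d$ in that cost is one.

The result has three limitations. It is stated against $T^*+k/p_{\min}$, so it does not determine the price relative to $T^*$ when tiny source probabilities make the second term dominant. It concerns high confidence, as the lower bound takes $\log(1/\delta)$ polynomial in $d$. Finally, the policy has large constants, and we make no claim about its practical performance. The price at a fixed confidence such as $\delta=0.01$ remains open.

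## A Proofs

Both bounds use the following comparison. A scalar added to a vector is added to each entry.

**Lemma 4.**

(a) Suppose $\sum_i\nu_i\mathrm{KL}(p_i,q_i)\ge1$ for all $q\in\operatorname{Alt}(p)$, or the same holds with $\chi^2$. Then $6\nu+16/p_{\min}$ protects $p$. Consequently $T^*\le T\le6T^*+16s$.

(b) If $p$ is feasible and $\sum_i\nu_ih_i(u)^2\ge1$ for every direction $u$, then $6\nu+16/p_{\min}$ protects $p$.

(c) If $p$ is feasible and $\nu$ protects $p$, then $\sum_i(\nu_i+4/p_{\min})h_i(u)^2\ge1$ for every direction $u$.

*Proof.* (a) Fix an alternative $q$. If some $H^2(p_i,q_i)\ge p_{\min}/16$, the added term suffices. Otherwise every $\sqrt{q_{ij}/p_{ij}}$ lies in $[3/4,5/4]$. Then $\chi^2\le(9/4)^2H^2\le 6H^2$, and

$$
\mathrm{KL}(p_i,q_i)\le\sum_j\frac{(p_{ij}-q_{ij})^2}{q_{ij}}\le(7/3)^2H^2(p_i,q_i)\le6H^2(p_i,q_i).
$$

The bound $T^*\le T$ follows from $H^2\le\mathrm{KL}$.

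(b) For infeasible $q$, take a direction with all $\langle q_i,u\rangle<0$. Cauchy–Schwarz gives $h_i(u)^2\le\chi^2(p_i,q_i)$. Apply (a).

(c) Write $h_i=h_i(u)$. We may assume that all $h_i^2\le p_{\min}/4$. Put $\mu_i=h_i/\|u\|_i$, so that $|\mu_iu_j|\le1/2$, and define

$$
q_{ij}=p_{ij}(1-\mu_iu_j)/(1-h_i^2).
$$

This is an instance with all $\langle q_i,u\rangle\le0$. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,

$$
H^2(p_i,q_i)\le\mathrm{KL}(p_i,q_i)\le2h_i^2+\log(1-h_i^2)\le h_i^2.
$$

Some $u_j$ is negative, because $u\neq0$ and $q$ is positive. Mixing a vanishing amount of that group into each $q_i$ exhibits $q$ as a limit of infeasible instances. Hence $1\le H_\nu(p,q)^2\le\sum_i\nu_ih_i^2$. ∎

### A.1 Lower Bounds

*Proof of Theorem 1.* Take a 3-CNF formula with $n$ variables and $m$ clauses, each on three distinct variables. Put

$$
M=(n+m)^{\lceil3/\eta\rceil},\qquad
\Theta=\Big\{\frac l{2M}:l\in\mathbb Z,\ |l|\le M\Big\},\qquad
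\mathcal G=\{0\}\cup([n]\times\Theta).
$$

Let $D=|\mathcal G|$ and $\gamma=D^{-6}$. Then $M\le D\le4nM$, and we may assume that $D$ is large.

**The instance.** There is a majority group $*$ and two rare groups $g^\pm$ for each $g\in\mathcal G$, so $d=2D+1$. The target $x$ puts mass $1-\gamma$ on $*$ and spreads the rest uniformly. Let $\pi_g$ be uniform on $\{g^+,g^-\}$.

Write a vector as $u_{g^\pm}=w_g\pm z_g$, let $\bar w$ be the average of the $w_g$, and abbreviate $z_{(a,0)}$ to $z_a$. Directions satisfy

$$
(1-\gamma)u_*+\gamma\bar w=0.\tag{A.1}
$$

Let $\mathcal F$ consist of the linear forms

$$
\pm z_a-z_0,\qquad \pm\big(z_{(a,\theta)}-z_a+\theta z_0\big),\qquad -l_1-l_2-l_3-z_0 .
$$

There is one form of the last kind for each clause, with its literals $l_1,l_2,l_3$ read as $\pm z_a$. Every coefficient $f_g$ of every $f\in\mathcal F$ lies in $[-1,1]$. Define four types of distributions $p_i^0$:

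1. The point mass $e_*$.
2. Each $\pi_g$. Under it, $u$ has mean $w_g$.
3. For each $f\in\mathcal F$, mass $(1\pm f_g)/(2D)$ on $g^\pm$. Under it, $u$ has mean $\bar w+f(z)/D$.
4. For each $g\ne0$, the distribution $(1-\gamma-\gamma^3)e_*+\gamma\pi_g+\gamma^3e_{0^+}$.

The sources are $p_i=(1-\gamma^2)p_i^0+\gamma^2x$. Types 1 and 2 make the instance feasible. We have $k\le6D$ and $s\le2kD\gamma^{-3}$.

**Satisfiable formulas.** Let $(z_a)\in\{\pm1\}^n$ satisfy the formula. Set $z_0=1$, $z_{(a,\theta)}=z_a-\theta$, $w=0$ and $u_*=0$. This is a direction, and $h_i(u)=0$ for types 1–3.

For type 4, the mean is at most $\gamma^3$, and $\|u\|_i^2\ge(1-\gamma^2)\gamma/4$ because $|z_g|\ge1/2$. So all $h_i(u)^2\le5\gamma^5$. Lemma 4(c) gives $T+4s\ge\gamma^{-5}/5$. By Lemma 4(a),

$$
T^*\ge\gamma^{-5}/31.\tag{A.2}
$$

**Unsatisfiable formulas.** Put $h=M\gamma^{5/2}$ and $\zeta=6Dh$. We claim that every direction has $h_i(u)\ge h$ for some $i$.

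Suppose that $u$ does not, and scale it so that $\|u\|_\infty=1$. Then

$$
\langle p_i^0,u\rangle\le2h\|u\|_i\le2h\quad\text{for all }i.
$$

For type 1, $\|u\|_i\le|u_*|+\gamma$, which gives $u_*\le4h\gamma$. By (A.1), $\bar w\ge-4h$. Type 2 gives $w_g\le2h$ for every $g$. These bounds, (A.1) and type 3 yield

$$
|u_*|\le4h\gamma,\qquad |w_g|\le\zeta,\qquad f(z)\le\zeta\quad(f\in\mathcal F).
$$

The first two kinds of forms imply $z_0\ge-\zeta$ and $1=\|u\|_\infty\le\frac32|z_0|+3\zeta$. Hence $2/3-2\zeta\le z_0\le1$.

If every $|z_a|\ge z_0/2$, the signs of the $z_a$ falsify some clause. Its form is then at least $z_0/2>\zeta$, which is impossible. So some $|z_a|<z_0/2$. Take $\theta\in\Theta$ nearest to $z_a/z_0$ and put $g=(a,\theta)$. Then

$$
|z_g|\le\frac1{4M}+\zeta.
$$

Consider the type 4 source $i$ for this $g$. Since $\gamma\zeta\le6\gamma^3/D$, for large $D$ we have

$$
\langle p_i,u\rangle\ge(1-\gamma^2)\big(\gamma^3(z_0-\zeta)-4h\gamma-\gamma\zeta\big)\ge\frac{\gamma^3}2,
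$$

$$
\|u\|_i^2\le u_*^2+\gamma(w_g^2+z_g^2)+\gamma^3+\gamma^2\le\frac{\gamma}{9M^2}.
$$

Thus $h_i(u)\ge3h/2$, a contradiction. This proves the claim. Lemma 4(b) with $\nu_i=h^{-2}$ now gives

$$
\bar T\le6k/h^2+17s\le B,\qquad\text{where }B=\frac{7k}{M^2\gamma^5}.\tag{A.3}
$$

**From a policy to a decision procedure.** Suppose that the policy in the theorem exists. Put

$$
\alpha=c\,d^{1-\eta}(\log B)^c,\qquad \delta=2^{-\lceil2B^c\rceil-8}.
$$

Simulate the policy on our instance for at most $N$ samples, where $N$ is an integer between $8\alpha B\log(1/\delta)$ and $9\alpha B\log(1/\delta)$. This takes time polynomial in the size of the formula. Let $\mathcal E$ be the event that the policy stops and answers *feasible*.

If the formula is unsatisfiable, (A.3) gives $E[\tau]\le2\alpha B\log(1/\delta)$. Markov's inequality and soundness give $P_p(\mathcal E)\ge3/4-\delta>2/3$.

Now suppose that the formula is satisfiable and $P_p(\mathcal E)>1/3$. Let $n_i$ count the plays of action $i$ in the truncated run. Every infeasible $q$ has $P_q(\mathcal E)\le\delta$. With $\mathrm{kl}$ the binary relative entropy, the change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1) gives

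$$
\sum_iE_p[n_i]\,\mathrm{KL}(p_i,q_i)\ge\mathrm{kl}\big(P_p(\mathcal E),P_q(\mathcal E)\big)\ge\tfrac13\log(1/\delta)-\log2\ge\tfrac15\log(1/\delta).
$$

Hence $T^*\le5N/\log(1/\delta)\le45\alpha B$. But (A.2) gives

$$
\frac{T^*}{B}\ge\frac{M^2}{217k}\ge\frac{D}{Cn^2}\ge\frac{D^{1-2\eta/3}}C,
$$

which exceeds $45\alpha$ for large $D$. So $P_p(\mathcal E)\le1/3$, and the simulation decides 3-SAT with bounded error. ∎

### A.2 Avoiding Planks

*Proof of Theorem 3.* Fix $\zeta>0$ and let $\phi(z)=1/(z^2+\zeta^2)$. With independent Brownian motions $Z_l$, solve

$$
dX_l=\sqrt{1+\phi(U_l)}\,dZ_l,\qquad X(0)=0,\qquad U=a+VX.
$$

The coefficients are bounded and Lipschitz, so $U$ is a well-defined Markov diffusion and a martingale. Taking the supremum over all starting points, let

$$
Q=\sup_a\max_jE_a\int_0^1\phi(U_j(v))\,dv\le\zeta^{-2}.
$$

**Occupation bound.** Fix $j$ and put $\sigma^2=\sum_lV_{jl}^2$. Since $V_{jj}=1$, the quadratic variation of $U_j$ grows at rate

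$$
\sum_lV_{jl}^2\big(1+\phi(U_l)\big)\ge\sigma^2+\phi(U_j).
$$

Integrating the left side gives $E(U_j(1)-a_j)^2\le\sigma^2(1+Q)$.

Define $G$ by $G(0)=G'(0)=0$ and $G''=2\phi/(\sigma^2+\phi)$. Then $0\le G''(z)\le2/(1+\sigma^2z^2)$, so $|G'|\le\pi/\sigma$. By Itô's formula,

$$
E\int_0^1\phi(U_j)\,dv\le E\big[G(U_j(1))-G(a_j)\big]\le\frac\pi\sigma E|U_j(1)-a_j|\le\pi\sqrt{1+Q}.
$$

Thus $Q\le\pi\sqrt{1+Q}$, which forces $Q\le11$.

**Tail bound.** For a unit vector $\theta$, the martingale $\langle\theta,X\rangle$ has quadratic variation $1+F$ at time $1$, where

$$
F=\int_0^1\sum_l\theta_l^2\phi(U_l)\,dv,\qquad \sup_aE_aF\le11.
$$

The lemma of Khas'minskii (1959) states that, for a Markov process $U$ and $f\ge0$, the bound $\sup_aE_a\int_0^1f(U)\,dv\le1/2$ implies $E_a\exp\int_0^1f(U)\,dv\le2$. Hence $Ee^{F/22}\le2$. Split according to whether $1+F\le3r$. The exponential martingale inequality and Markov's inequality give

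$$
P\Big(\sup_{v\le1}\langle\theta,X(v)\rangle>r\Big)\le e^{-r/6}+2e^{(1-3r)/22}\le4e^{-r/8}.
$$

**Passing to the limit.** Let $t_\zeta$ be the value of $X$ at an independent uniform time in $[0,1]$. It satisfies the tail bound, and

$$
E\big[((a+Vt_\zeta)_j^2+\zeta_0^2)^{-1}\big]\le11\quad\text{for all }\zeta_0\ge\zeta.
$$

The laws of the $t_\zeta$ are tight, so they have a weak limit $t$ along some sequence $\zeta\to0$. The tail bound passes to $t$ by the portmanteau theorem. The last display passes to $t$ for each $\zeta_0>0$. Let $\zeta_0\to0$ by monotone convergence. ∎

### A.3 Upper Bounds

**Lemma 5 (States give lower bounds).** If $p$ is feasible, every state satisfies $\rho^2\le352L^2(T+4s)$, where $L=8\log(8(k+2d))$.

*Proof.* Assume $T<\infty$, and let $\lambda^0,\dots,\lambda^d$ witness the state. Apply Theorem 3 with

$$
V_{jl}=(A\lambda^l)_j/b_j,\qquad a_j=L(A\lambda^0)_j/b_j.
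$$

Put $\lambda=L\lambda^0+\sum_lt_l\lambda^l$ and $u=A\lambda$. Then $E[b_j^2/u_j^2]\le11$ for every $j$. Jensen's inequality with weights $p_{ij}b_j^2/\|b\|_i^2$ gives

$$
E\big[\|b\|_i^2/\|u\|_i^2\big]\le11.
$$

Write each of the $k+2d$ constraints in (3.1) as $f(\lambda)\le c_f$ with $f$ linear. The witnesses satisfy

$$
f(\lambda^0)+\Big(\sum_{l\ge1}f(\lambda^l)^2\Big)^{1/2}\le c_f.
$$

By the tail bound, $f(\lambda)>Lc_f$ has probability at most $4e^{-L/8}$. So, on an event $\mathcal E$ of probability at least $1/2$, the vector $u$ is a direction and $\langle p_i,u\rangle\le Ly_i$ for all $i$.

By (3.2), $y_i\le4\|b\|_i/\rho$. Therefore

$$
E[h_i(u)^2\mid\mathcal E]\le2\cdot11\cdot16L^2/\rho^2\quad\text{for all }i.
$$

Apply Lemma 4(c) to a protecting vector of mass $T$ and take conditional expectations. ∎

**Lemma 6 (Ellipsoid Ascent).** On a feasible instance, Algorithm 2 visits only states, and its output protects $p$.

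*Proof.* **Initialization.** Let $\lambda^j$ select the column $e_j-x_j\mathbf 1+\epsilon\mathbf 1$ of $A$, and let $\lambda^0=\sum_{j\ge1}\lambda^j$. These witness $b_j=1-x_j+\epsilon$ and $y_i=d+2\sqrt d$. After dividing by $|b|\ge d-1$, we have $y_i\le6$ and $N_i(b)\ge p_{\min}$. So $\rho=p_{\min}/6$ gives a state.

**Ascent.** Put $\sigma=\xi/R^2$ and $r_j=\tilde b'_j/\tilde b_j\in[0,R]$. The pair $(b^+,y^+)=(b,y)+\sigma(b',y')$ lies in $\mathcal C$. By the weighted AM–GM inequality,

$$
\log\frac{N_i(b^+)}{N_i(b)}\ge\sum_j\Pi_{ij}\log(1+\sigma r_j)\ge\sigma\sum_j\Pi_{ij}r_j-\frac{\sigma^2R^2}2.
$$

Also $\log(y_i^+/y_i)\le\sigma y_i'/y_i$. Since $g_i(b',y')\ge\xi$, we obtain

$$
N_i(b^+)/y_i^+\ge\rho\exp\big(\xi^2/(2R^2)\big)\quad\text{for all }i.
$$

As $N_i$ is homogeneous of degree one and $y^+$ may be increased, the updated pair is a state.

**Output.** Let $\omega_j=\sum_iW_i\Pi_{ij}$, so $\omega_j\ge\kappa/d$. Take any direction $u=A\lambda$, scaled so that $\max_j|u_j|/\tilde b_j=1$. Then $\|u\|_\infty\le2$.

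We may choose $0\le\lambda\le\Lambda$. If $\epsilon>0$, this follows from $\epsilon|\lambda|=\langle x,u\rangle$. If $\epsilon=0$, it follows from $u=\sum_ju_j(e_j-x_j\mathbf 1)$. Put

$$
S_1^2=\sum_j\omega_j\frac{u_j^2}{\tilde b_j^2},\qquad
S_2^2=\sum_j\omega_j^2\frac{u_j^2}{\tilde b_j^2},\qquad
\theta_j=\frac{\omega_ju_j}{\tilde b_jS_2}.
$$

Then $\|\theta\|_2=1$, $S_2\ge\kappa/d=8\xi$, and $S_2\ge\sqrt{\kappa/d}\,S_1$.

The witnesses $\lambda^0=\lambda/2$ and $\lambda^j=\theta_j\lambda/2$ describe the segment from $0$ to $\lambda$. They show that

$$
b'_j=\theta_ju_j/2,\qquad y_i'=\langle p_i,u\rangle_+
$$

define a member of $\mathcal C_0$. The defining property of $W$, together with $\tilde b'\ge b'$, gives

$$
\sum_iW_i\frac{\langle p_i,u\rangle_+}{y_i}\ge\frac{S_2}2-2\xi\ge\frac{S_2}4\ge\frac14\sqrt{\frac\kappa d}\,S_1.
$$

By (3.2) and Cauchy–Schwarz, the left side is at most

$$
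2\rho\Big(\sum_iW_ih_i(u)^2\Big)^{1/2}\Big(\sum_iW_i\frac{\|u\|_i^2}{\|\tilde b\|_i^2}\Big)^{1/2}.
$$

The definition of $\Pi$ bounds the last sum by $S_1^2/(1-\kappa)\le2S_1^2$. Therefore

$$
\sum_iW_ih_i(u)^2\ge\frac\kappa{128\,d\rho^2}
$$

for every direction $u$. Apply Lemma 4(b). ∎

**Lemma 7 (Covering).** On an infeasible instance, the output of Algorithm 3 protects $p$, and $|m|\le Cd\,\bar T\log\bar T$ throughout the run.

*Proof.* At termination, every feasible $q$ has $m_i\chi^2(p_i,q_i)>1$ for some $i$. Lemma 4(a) gives the first claim.

Let $\nu^*$ protect $p$ with mass $T$. In step 1, the $q_i$ have positive entries because $2/m_i\le p_{\min}/2$. Replacing $p_i$ by $q_i$ for $i\in S$ gives a feasible instance. Since $H^2\le\chi^2$, it follows that $\sum_{i\in S}\nu_i^*/m_i\ge1/2$.

Let $\Delta=\min_{i\in S}m_i$. The step increases $|m|$ by at most $d\Delta$. It increases the potential $\Phi=\sum_i\nu_i^*\log m_i$ by

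$$
\sum_{i\in S}\nu_i^*\log(1+\Delta/m_i)\ge\frac\Delta2\sum_{i\in S}\frac{\nu_i^*}{m_i}\ge\frac\Delta4.
$$

As $0\le\Phi\le T\log|m|$, we always have $|m|\le5s+4dT\log|m|$. The second claim follows from $T\le16\bar T$ and $d\le\bar T$. ∎

*Proof of Theorem 2.* Both $L$ and $1/\kappa$ are $O(\log s)$. By Lemmas 5–7, the allocation routines return protecting vectors, and their prospective outputs never have mass above

$$
Cd\,\bar T(\log\bar T)^3,\tag{A.4}
$$

where $\bar T$ is that of their input.

**Running time.** In phase $n$, the routines run only if the pilot has $s\le2^n$. Each round of Algorithm 2 multiplies $\rho$ by $1+1/\operatorname{poly}(s)$, and each round of Algorithm 3 adds at least $1$ to $|m|$. Each routine therefore halts or is abandoned within $\operatorname{poly}(2^n)$ rounds.

A round of Algorithm 2 solves a bilinear game over explicitly bounded convex sets to accuracy of order $\xi$. The ellipsoid method does this in polynomial time (Grötschel, Lovász and Schrijver, 1988). The algorithm claims at most half of the proved gain in $\log\rho$, which leaves room to round each state to polynomially many bits.

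A round of Algorithm 3 approximates the maximum-norm distance from $x$ to $\operatorname{conv}\bigcup_iR_i$, which is a convex program. Either this certifies that the distance exceeds $\epsilon$, or it finds points of the $R_i$ whose hull comes within the numerical error of $x_\epsilon$. In the second case, a common small translation makes the hull meet $x_\epsilon$ while keeping $\chi^2\le2/m_i$. Carathéodory's theorem, applied by linear programming, then selects $S$.

It suffices to evaluate $H_\nu$ in the stopping rule to accuracy $1/20$. Since the pilot has at least $2^n$ samples, the policy is polynomial-time.

**Soundness.** For the empirical distribution $\hat p_i$ of $N$ samples, Agrawal (2020) proves

$$
E\exp\big(\tfrac N2\mathrm{KL}(\hat p_i,p_i)\big)\le2^{d-1}.
$$

For independent samples of fixed sizes $n_i$, it follows that

$$
P\Big(\sum_in_iH^2(\hat p_i,p_i)>\ell\Big)\le e^{kd-\ell/2}.\tag{A.5}
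$$

Conditionally on the pilot, the verification sample therefore has $H_\nu(\hat p,p)\le1/4$, except with probability $\delta8^{-n}$. On that event, stopping implies

$$
H_\nu(p',p)\le\tfrac23+\tfrac1{20}+\tfrac14<1.
$$

Since $\nu$ protects $p'$, the answer is correct. Summing over phases bounds the error probability by $\delta$.

**Sample size.** By (A.5), with probability at least $1-8^{-n}$ the pilot satisfies

$$
\sum_iH^2(p_i',p_i)\le2^{-n}/16.\tag{A.6}
$$

Suppose that (A.6) holds and $2^n\ge4\bar T(p)$. Then $p'_{\min}\ge p_{\min}/2$. If $\nu^*$ protects $p$ with mass $T\le16\bar T(p)$, then $H_{\nu^*}(p',p)\le1/2$. So $p'$ has the same answer as $p$, and $4\nu^*$ protects $p'$ by the triangle inequality. Hence $\bar T(p')\le66\bar T(p)$.

By (A.4), there is an $n_0$ with $2^{n_0}\le Cd\,\bar T(\log\bar T)^3$ such that no phase $n\ge n_0$ satisfying (A.6) is abandoned. In such a phase $|\nu|\le2^n$, so $H_\nu(p',p)\le1/4$. If also $H_\nu(\hat p,p)\le1/4$, the policy stops. Thus each phase $n\ge n_0$ that is reached stops with probability at least $1-2\cdot8^{-n}\ge3/4$.

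Phase $n$ uses at most $C2^n(\log(1/\delta)+k^2d+kn)$ samples. Therefore

$$
E[\tau]\le\sum_{n\ge1}4^{-(n-n_0)_+}\,C2^n\big(\log(1/\delta)+k^2d+kn\big)\le C2^{n_0}\big(\log(1/\delta)+k^2d+kn_0\big),
$$

which is the stated bound. With least-mass allocations, (A.4) is replaced by $T\le16\bar T$, and the same argument gives $2^{n_0}\le C\bar T$. ∎
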